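# Ordered Online PCA: Spectral Bounds for All Ranks at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal components come in order: for every $k$, the first $k$ of them reconstruct the data with the optimal spectral error $\sigma_{k+1}$. We ask how much of this property survives in online PCA, where the embedding $y_t$ of each vector $x_t\in\mathbb R^d$ is final before $x_{t+1}$ arrives. For deterministic algorithms we determine exactly which prefix lengths are achievable. The first $4k$ coordinates can have error $(1+\eta)\sigma_{k+1}$ for all $k$, for any $\eta>0$. No constant smaller than $4$ admits any finite approximation ratio, even one that depends on the dimension and the stream length. Randomization removes this barrier. We give an online embedding whose first $(1+\varepsilon)k$ coordinates have error $O(\varepsilon^{-3/2})\sigma_{k+1}$ for every $k$, with failure probability exponentially small in the number of extra coordinates. The bound does not depend on the dimension, the stream length or the condition number. A ratio of $\Omega(1/\varepsilon)$ is necessary.

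**Keywords:** Online, PCA, Spectral Norm, Nested Embeddings, Online Bidding

## 1. Introduction

Principal Component Analysis (PCA) solves the low rank approximation problem for all ranks together. Let $X\in\mathbb R^{d\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. For an embedding $Y$ with $n$ columns, write $Y^{[\ell]}$ for its first $\ell$ rows and define

$$\mathrm{err}_\ell=\min_\Phi\|X-\Phi Y^{[\ell]}\|=\max\{\|Xz\| : Y^{[\ell]}z=0,\ \|z\|\le1\}.$$

The matrix norm is the spectral norm, and the minimum is attained at $\Phi=X(Y^{[\ell]})^+$. If $Y$ lists the coordinates of $X$ in its left singular basis, then $\mathrm{err}_k=\sigma_{k+1}$ for every $k$. One can therefore embed the data once and let each application truncate the result as it needs. The same property motivates ordered and "Matryoshka" representations in machine learning (Rippel et al., 2014; Kusupati et al., 2022; Talukder et al., 2026).

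In online PCA the columns $x_t$ of $X$ arrive one at a time, and the column $y_t$ of $Y$ must be output immediately. An order on the coordinates is especially useful here, since the right rank is rarely known before the data is seen and the embedding cannot be recomputed later. We study how long a prefix of an online embedding must be to compete with rank $k$, when the same embedding has to serve every $k$.

### 1.1. Online PCA for a Single Rank

Boutsidis et al. (2015) gave online algorithms with additive error in the Frobenius norm. Karnin and Liberty (2015) introduced the spectral objective. Given $k$ and $\varepsilon$, and assuming that no single column is large, they obtain squared error $\sigma_{k+1}^2+O(\varepsilon\sigma_1^2)$ with $O(k\log(n)/\varepsilon^2)$ coordinates. Their coordinates are ordered by time of discovery, so the most important one may come last. Bhaskara et al. (2019) and Braverman et al. (2020) obtain relative Frobenius error with $(k/\varepsilon^2)\,\mathrm{polylog}(n,\kappa)$ coordinates, where $\kappa$ is a condition number of the stream. Woodruff and Zhou (2026) study a related model in which a rank $k$ subspace may be revised at a cost. All of these algorithms receive a rank or an error level as input.

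One known method does serve all ranks, namely Gaussian projection (Sarlós, 2006; Clarkson and Woodruff, 2009). Its first $O(k)$ coordinates are competitive in the Frobenius norm. Its spectral bound, however, contains a term of order $(\frac1k\sum_{i>k}\sigma_i^2)^{1/2}$ (Halko et al., 2011). For a strong signal in isotropic noise, the case that motivates Karnin and Liberty, the resulting ratio is of order $\sqrt{d/k}$. We know of no earlier study of dimension-free spectral guarantees for all prefixes of one online embedding.

### 1.2. Our Contribution: Online PCA for All Ranks at Once

A *profile* is a sequence of integers $\ell_1\le\dots\le\ell_d$. A deterministic algorithm, which is not told $n$, *achieves the profile with ratio $C$* if on every stream

$$\mathrm{err}_{\ell_k}\le C\,\sigma_{k+1}\qquad\text{for } k=1,\dots,d.$$

The offline profile $\ell_k=k$ fails already for $d=2$. Start the stream with the two standard basis vectors. Since $\sigma_3=0$, the row spaces of $X$ and $Y^{[2]}$ must agree from then on. The first output coordinate is therefore $w^Tx_t$ for a fixed vector $w$. Now send $x_3\perp w$ of norm $M$. This gives $\mathrm{err}_1\ge M$ while $\sigma_2=1$. In general, large ranks force coordinates to remain linear functions of the input, and small ranks need them to adapt. We measure the cost of this conflict in two settings.

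In the *deterministic setting* (Sections 2 and 3) we characterize the achievable profiles for every $d$. A profile is achievable with some finite ratio if and only if it is achievable with every ratio $1+\eta$. This happens exactly when it pays for a sequence of bids in the online bidding problem described below (Theorem 5). In particular, $\ell_k\le ck$ is achievable in all dimensions if and only if $c\ge4$.

In the *randomized setting* (Sections 4 to 6) the stream is fixed in advance, and the factor $4$ drops to $1+\varepsilon$. We give an algorithm whose only parameter is $\varepsilon$ and which satisfies, for all $k$ and all $\ell\ge\lfloor(1+\varepsilon)k\rfloor$,

$$\mathrm{err}_\ell\le O(\varepsilon^{-3/2})\,\sigma_{k+1}\qquad\text{with probability at least } 1-4^{-(\ell-k+1)}$$

(Theorem 10). In high enough dimension, every algorithm with these prefix lengths has ratio $\Omega(1/\varepsilon)$ (Theorem 11). We do not close the gap between the two exponents.

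Our upper bounds make no assumption on the stream. We work in exact arithmetic and do not optimize time, memory or absolute constants. Unlike Karnin and Liberty, we do not provide an isometric reconstruction matrix.

### 1.3. Online Bidding

A *bid sequence for $d$* is a list of integers $0<b_1<\dots<b_r=d$. We set $b_0=0$. Its cost at $k\le d$ is the sum of the bids up to the first one that reaches $k$:

$$\mathrm{cost}(k)=b_1+\dots+b_j\qquad\text{for } b_{j-1}<k\le b_j .$$

Integers $\ell_1,\dots,\ell_d$ *pay for* the sequence if $\ell_k\ge\mathrm{cost}(k)$ for all $k$. Doubling the bids, with the last one capped at $d$, gives $\mathrm{cost}(k)\le4k$. For every $c<4$ there is a $d$ for which no bid sequence has $\mathrm{cost}(k)\le ck$ for all $k$ (Chrobak et al., 2006, Theorem 4).

The same theorem shows that the best constant for random bids and expected cost is $e$. Our randomized algorithm goes below $e$, so the equivalence with bidding holds only in the deterministic setting.

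Throughout, $X_{1:t}$ denotes the first $t$ columns of $X$, and $P_S$ is the orthogonal projection onto a subspace $S$.

## 2. Deterministic: A Concatenation Algorithm

Given a bid sequence, we run one single rank algorithm per bid and concatenate the outputs. Chrobak et al. (2006) use the same reduction for $k$-medians. To get an exact characterization, the algorithm for the bid $b$ must use exactly $b$ coordinates.

Algorithm 1 does this by keeping an indefinite quadratic form positive on the kernel of $Y$. Indefinite forms were used for spectral low rank approximation by van der Veen (1996). We refer to the first branch of the algorithm as the *Gram–Schmidt rule*.

**Algorithm 1** A block for one bid

> **input:** $X$, $b$, $\eta>0$
> **for** $t=1,2,\dots$ **do**
> &emsp;**if** $\mathrm{rank}(X_{1:t})\le b$ **then**
> &emsp;&emsp;Extend an orthonormal basis $U$, if needed, so that it spans $x_1,\dots,x_t$
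> &emsp;&emsp;**yield** $y_t=U^Tx_t$, padded with zeros to length $b$
> &emsp;**else**
> &emsp;&emsp;$Q\leftarrow(1+\eta)^2\sigma_{b+1}^2(X_{1:t})\,I-X_{1:t}^TX_{1:t}$
> &emsp;&emsp;$N\leftarrow\ker(Y_{1:t-1})\times\{0\}\subseteq\mathbb R^t$
> &emsp;&emsp;Choose $z\in\mathbb R^t$ with $Qz\perp N$, $\ z^TQz>0$ and $z_t=1$
> &emsp;&emsp;**yield** $y_t=-\sum_{s<t}z_sy_s$
> **end for**

**Lemma 1** *Algorithm 1 is well defined and satisfies $\mathrm{err}_b\le(1+\eta)\sigma_{b+1}$ at all times.*

**Proof** Under the Gram–Schmidt rule, $X$ and $Y$ have the same row space, so the error is zero. When this rule is last used the rank of $Y$ is $b$, and it stays $b$ afterwards.

For later times we show by induction that $Q$ is positive definite on $\ker Y_{1:t}$, which implies the error bound. First, $Q$ is positive definite on $N$. At the first such time this holds because $X_{1:t}$ vanishes on $N$ and $\sigma_{b+1}>0$. Afterwards it follows from the induction hypothesis, since $\sigma_{b+1}(X_{1:t})$ does not decrease with $t$.

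Hence $\mathbb R^t=N\oplus N'$, where $N'=\{z:Qz\perp N\}$. The matrix $Q$ has at least $t-b$ positive eigenvalues, while $\dim N=t-b-1$. By Sylvester's law of inertia, $z^TQz>0$ on a nonempty open subset of $N'$. The last coordinate vanishes on $N$, so it cannot vanish identically on $N'$. After rescaling, a suitable $z$ exists.

The choice of $y_t$ gives $\ker Y_{1:t}=N\oplus\mathrm{span}(z)$. The form is positive definite on both summands, and they are $Q$-orthogonal. ■

## 3. Deterministic: A Matching Lower Bound

We now show that no deterministic algorithm saves even one coordinate over the best concatenations. The proof removes one input dimension at a time. Each step involves a limit, so we pass to a class of objects that is closed under limits.

Fix integers $\ell_1,\dots,\ell_d$ and a finite function $C(n)$. A *strategy* assigns to every $X\in\mathbb R^{d\times n}$, $n\ge1$, subspaces $V_1(X),\dots,V_d(X)$ of $\mathbb R^n$ with the following properties.

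- **(S1)** $V_1(X)\subseteq\dots\subseteq V_d(X)$ and $\dim V_k(X)\le\ell_k$.
- **(S2)** Deleting the last coordinate maps $V_k([X,x])$ into $V_k(X)$.
- **(S3)** $\mathrm{dist}(X^Tu,V_k(X))\le C(n)\,\sigma_{k+1}(X)$ for all unit vectors $u\in\mathbb R^d$.

An algorithm that achieves a profile with ratio $C(n)$ gives a strategy, with $V_k$ the row space of $Y^{[\ell_k]}$.

**Lemma 2** *Suppose that for each $M\in\mathbb N$ there is an assignment that satisfies (S1) and (S2), and satisfies (S3) up to an additive term $\rho_M(X)$. If $\rho_M(X)\to0$ for every fixed $X$, then a strategy exists.*

**Proof** Represent each subspace by its orthogonal projection. The projections of $\mathbb R^n$ form a compact set, so for every $X$ and $k$ we may take the limit $P_k(X)$ along one fixed free ultrafilter on $\mathbb N$. Let $\pi$ delete the last coordinate. Properties (S1) and (S2) read

$$\mathrm{tr}\,P_k\le\ell_k,\qquad(I-P_{k+1})P_k=0,\qquad(I-P_k(X))\,\pi\,P_k([X,x])=0 .$$

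These conditions are closed. The left side of (S3) is $\|(I-P_k)X^Tu\|$, which is continuous in $P_k$. ■

**Lemma 3** *Suppose that $d\ge2$ and a strategy exists for $\ell_1,\dots,\ell_d$. Then for some $q\in\{1,\dots,d\}$ and some finite ratio function, a strategy exists in dimension $d-1$ for*

$$\ell'_k=\begin{cases}\min\{\ell_k,\ \ell_d-d\}&\text{if } k<q,\\ \ell_k-1&\text{if } q\le k\le d-1.\end{cases}$$

**Proof** Let $L_k(X)=\{w\in\mathbb R^d:X^Tw\in V_k(X)\}$. These are the linear functionals of the input that $V_k$ has recorded exactly. By (S2), $L_k(X)$ can only shrink when $X$ is extended.

Among streams of rank $d$, choose $H$ minimizing $\sum_k\dim L_k(H)$. Then $L_k(X)=L_k(H)=:L_k$ for every extension $X$ of $H$. By (S1) we have $L_1\subseteq\dots\subseteq L_d$. By (S3) and $\sigma_{d+1}=0$ we have $L_d=\mathbb R^d$. Let $q$ be the first index with $L_q\ne\{0\}$, fix a nonzero $w\in L_q$, and let $J$ be an isometry from $\mathbb R^{d-1}$ onto $w^\perp$.

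For $Z\in\mathbb R^{(d-1)\times n}$ and $M\in\mathbb N$, put $X=[H,\,MJZ]$. Let $V_k^M(Z)$ be the image of $V_k(X)$ under restriction to the last $n$ coordinates. These subspaces are nested and satisfy (S2). We bound their dimensions in two cases.

If $k\ge q$, then $V_k(X)$ contains the nonzero vector $X^Tw=(H^Tw,0)$, which the restriction sends to zero. So $\dim V_k^M(Z)\le\ell_k-1$.

If $k<q$, then $V_k(X)$ meets the row space of $X$ only at zero. That row space has dimension $d$, and both spaces lie in $V_d(X)$. So $\dim V_k^M(Z)\le\dim V_k(X)\le\min\{\ell_k,\ell_d-d\}$.

Finally, let $h$ be the length of $H$ and let $u\in\mathbb R^{d-1}$ be a unit vector. The restriction of $X^TJu$ is $MZ^Tu$, and $\sigma_{k+1}(X)\le M\sigma_{k+1}(Z)+\|H\|$. Therefore

$$\mathrm{dist}(Z^Tu,V_k^M(Z))\le C(n+h)\big(\sigma_{k+1}(Z)+\|H\|/M\big).$$

Lemma 2 completes the proof. ■

**Lemma 4** *If a strategy exists for $\ell_1,\dots,\ell_d$, then these numbers pay for some bid sequence for $d$.*

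**Proof** We use induction on $d$. For $d=1$, (S3) forces $\ell_1\ge1$.

Let $d\ge2$. By (S1) we may replace $\ell_k$ with $\min_{j\ge k}\ell_j$, so assume that the $\ell_k$ are nondecreasing. Take $q$ and $\ell'$ from Lemma 3. By induction, $\ell'$ pays for bids $b_1<\dots<b_r=d-1$. Let $s$ be their sum and let $k^*=b_{r-1}+1$, so that $\ell'_{k^*}\ge s$. Note that $\ell_k\ge\ell'_k$ for all $k<d$.

If $q\le k^*$, raise the last bid to $d$. The cost at each $k\ge k^*$ becomes $s+1\le\ell'_{k^*}+1=\ell_{k^*}\le\ell_k$. The other costs are unchanged.

If $q>k^*$, append the bid $d$. The only new cost is $\mathrm{cost}(d)=s+d\le\ell'_{k^*}+d\le\ell_d$. ■

**Theorem 5** *For every $d$ and every profile $\ell_1\le\dots\le\ell_d$, the following are equivalent.*

1. *Some deterministic online algorithm achieves the profile with a finite ratio, which may depend on $d$ and $n$.*
2. *For every $\eta>0$, some deterministic online algorithm achieves it with ratio $1+\eta$.*
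3. *The profile pays for a bid sequence for $d$.*

*Consequently, $\ell_k=4k$ is achievable with ratio $1+\eta$ for every $d$. For each $c<4$ there is a $d$ in which no profile with $\ell_k\le ck$ is achievable with a finite ratio.*

**Proof** Clearly 2 implies 1, and Lemma 4 shows that 1 implies 3. Given 3, run Algorithm 1 for each bid and stack the outputs in increasing order of the bids. If $b_{j-1}<k\le b_j$, the first $\ell_k$ rows contain the whole block for $b_j$. Lemma 1 then gives $\mathrm{err}_{\ell_k}\le(1+\eta)\sigma_{b_j+1}\le(1+\eta)\sigma_{k+1}$. The consequences follow from Section 1.3. ■

The lower bound survives three natural relaxations, each with a constant ratio $C$.

- **Frobenius norm.** A Frobenius ratio $C$ implies a spectral ratio $C\sqrt d$.
- **Additive error.** A profile that violates condition 3 remains unachievable if an extra error $\varepsilon_0\sigma_1$ is allowed, for some $\varepsilon_0>0$ depending on the profile and on $C$. Otherwise Lemma 2 would apply with $\rho_M=\sigma_1/M$.
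- **Bounded columns.** An algorithm for streams with $\|x_t\|\le1$ yields one for all streams. Feed it $N\ge\|x_t\|^2$ copies of $x_t/\sqrt N$, and output the sum of its answers divided by $\sqrt N$. The singular values are unchanged and the errors do not grow.

## 4. Randomized: A Well Conditioned Building Block

A Gaussian projection has a poor spectral ratio because it collects noise from all $d$ dimensions. We will first reduce the dimension deterministically and only then project. Algorithm 1 is unsuitable for the first stage, because it controls only the row space of its output and may represent an important direction at a tiny scale. We need the following stronger guarantee.

Call $Z$ a *$\delta$-faithful* embedding of $X$ if there are a subspace $S\subseteq\mathbb R^d$ and a matrix $\Psi=\Psi P_S$ such that

$$\tfrac12\|s\|\le\|\Psi s\|\le2\|s\|\ \text{ for all } s\in S,\qquad\|(I-P_S)X\|\le\delta,\qquad\|Z-\Psi X\|\le\delta .$$

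We call $(S,\Psi)$ a *witness*. For every $v\in\mathbb R^n$ it gives

$$\tfrac12\|Xv\|-\tfrac32\delta\|v\|\ \le\ \|Zv\|\ \le\ 2\|Xv\|+\delta\|v\|. \tag{1}$$

We begin with a fixed error level $\delta>0$. Karnin and Liberty (2015) add a direction to a basis whenever the residual covariance has a large eigenvalue. We use their rule with two changes. We apply it to a regularized covariance of norm at most one, of the kind behind online ridge leverage scores (Cohen et al., 2016). We also run it in continuous time, which turns their approximate orthogonality relation into an exact one.

For real $\tau\ge0$, write $x(s)=x_{\lceil s\rceil}$ and define

$$\Gamma(\tau)=\int_0^\tau x(s)x(s)^T\,ds,\qquad F(\tau)=I-\delta^2\big(\Gamma(\tau)+\delta^2I\big)^{-1}.$$

The matrix $F(\tau)$ is continuous, nondecreasing in the semidefinite order, and lies between $0$ and $I$. Once $x_t$ has arrived, it is known for all $\tau\le t$.

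**Algorithm 2** A faithful embedding, fixed error

> **input:** $X$, $\delta$
> $P\leftarrow I$, $\ m\leftarrow0$
> **for** $t=1,2,\dots$ **do**
> &emsp;Increase $\tau$ from $t-1$ to $t$, and **whenever** $\|PF(\tau)P\|=1/9$ **do**
> &emsp;&emsp;$m\leftarrow m+1$, $\ \tau_m\leftarrow\tau$, $\ u_m\leftarrow$ a unit top eigenvector of $PF(\tau)P$
> &emsp;&emsp;$w_m\leftarrow(I-F(\tau))u_m$, $\ P\leftarrow P-u_mu_m^T$
> &emsp;**yield** $z_t$, with $z_t(i)=\min\{1,t-\tau_i\}\,w_i^Tx_t$ for $i\le m$ and $z_t(i)=0$ otherwise
> **end for**

Several directions may be added at the same $\tau$. The $u_i$ are orthonormal, and $\|PF(\tau)P\|\le1/9$ always holds. At a given time, let $U$ and $W$ have columns $u_i$ and $w_i$. We ignore the unused rows of $Z$.

**Lemma 6** *At all times, $\|U-W\|\le1/3$ and $\|W^TX-Z\|\le\delta/3$.*

**Proof** By scaling, assume $\delta=1$. Write $F_i=F(\tau_i)$ and $D=U-W$, so that the columns of $D$ are $F_iu_i$. For $j\ge i$, the vector $u_j$ lies in the range of the projection $P$ used to choose $u_i$. Hence $u_i^TF_iu_j$ equals $1/9$ for $j=i$ and $0$ for $j>i$.

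Define $f_i(s)=w_i^Tx(s)$ for $s\le\tau_i$, and $f_i(s)=0$ afterwards. Since $(I-F)\Gamma=F$, for $i\le j$ we have

$$\int f_if_j=w_i^T\Gamma(\tau_i)w_j=u_i^TF_i(I-F_j)u_j=\big(\tfrac19I-D^TD\big)_{ij}.$$

Both sides are symmetric in $i$ and $j$. So for every $c\in\mathbb R^m$,

$$\int\Big(\sum_ic_if_i\Big)^2+\|Dc\|^2=\tfrac19\|c\|^2. \tag{2}$$

This proves the first claim. The $(i,t)$ entry of $W^TX-Z$ is $\int_{t-1}^tf_i$. By Cauchy–Schwarz on each unit interval, $\|c^T(W^TX-Z)\|^2$ is at most the integral in (2). This proves the second. ■

**Lemma 7** *As long as $\sigma_{K+1}(X)\le\delta/5$, Algorithm 2 uses at most $15K$ coordinates. Its output is $2\delta$-faithful, with a witness whose subspace lies in the column space of $X$.*

**Proof** Let $F$ be the current value of $F(\tau)$. Its eigenvalues are at most $1$, and all but $K$ of them are at most $1/25$. By monotonicity, $u_i^TFu_i\ge1/9$ for each $i$. Counting as in Lemma 1 of Karnin and Liberty (2015),

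$$m/9\le\mathrm{tr}(U^TFU)\le K+m/25 ,$$

so $m\le15K$.

Let $S$ be spanned by the left singular vectors of $X$ with singular value at least $\delta$, and let $\Psi=W^TP_S$. Then $\|(I-P_S)X\|\le\delta$. Also $P_S\preceq2F$, so $\|PP_S\|^2\le2\|PFP\|\le2/9$. A unit vector $s\in S$ therefore has $\|U^Ts\|\ge\sqrt7/3$, and Lemma 6 gives

$$\tfrac12\le\tfrac{\sqrt7-1}3\le\|W^Ts\|\le\tfrac43 .$$

Finally, $\|Z-\Psi X\|\le\|Z-W^TX\|+\|W\|\,\|(I-P_S)X\|\le\delta/3+4\delta/3\le2\delta$. ■

Next we remove the need to know $\delta$. We increase it geometrically and reuse coordinates. The old and new parts of $\Psi$ will have orthogonal domains and orthogonal ranges, so the distortion does not accumulate from one phase to the next.

**Lemma 8** *For every $K\ge1$ there is a deterministic online algorithm $\mathcal A_K$ with $16K$ coordinates whose output is $180\,\sigma_{K+1}(X)$-faithful at all times.*

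**Proof** The algorithm runs in phases, each with a level $\delta$. The first phase has $\delta=0$ and uses the Gram–Schmidt rule. When a column $x_t$ makes $\sigma_{K+1}(X_{1:t})>\delta/5$, a new phase begins with that column, at level $60\,\sigma_{K+1}(X_{1:t})$. Each level is thus at least $12$ times the previous one.

It suffices to show that during a phase of level $\delta$ the entire output is $3\delta$-faithful, with a witness that the algorithm can compute. In the first phase, the column space of $X$ and $\Psi=U^T$ are such a witness.

Consider a later phase of level $\delta$. Let $X^\circ$ and $Z^\circ$ be the input and output before it, let $\delta^\circ\le\delta/12$ be the previous level, and let $(S^\circ,\Psi^\circ)$ be the last witness. Let $S_0\subseteq S^\circ$ be the column space of a rank $K$ truncated SVD of $P_{S^\circ}X^\circ$, and put $\Psi_0=\Psi^\circ P_{S_0}$. We have $\|(P_{S^\circ}-P_{S_0})X^\circ\|\le\sigma_{K+1}(X^\circ)\le\delta^\circ/5$. Hence

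$$\|(I-P_{S_0})X^\circ\|\le4\delta^\circ,\qquad\|Z^\circ-\Psi_0X^\circ\|\le4\delta^\circ. \tag{3}$$

Since $\Psi_0$ has rank at most $K$, there is an isometry $J:\mathbb R^{15K}\to\mathbb R^{16K}$ whose range is orthogonal to the range of $\Psi_0$. During the phase, feed $(I-P_{S_0})x_t$ to a fresh copy of Algorithm 2 at level $\delta$. When it returns $\tilde z_t$, output

$$z_t=\Psi_0x_t+J\tilde z_t .$$

The $(K+1)$st singular value of the stream fed to this copy is at most $\sigma_{K+1}(X)\le\delta/5$. So Lemma 7 applies and gives a witness $(\tilde S,\tilde\Psi)$ with $\tilde S\perp S_0$.

Set $S=S_0\oplus\tilde S$ and $\Psi=\Psi_0+J\tilde\Psi$. For $s_0\in S_0$ and $\tilde s\in\tilde S$,

$$\|\Psi(s_0+\tilde s)\|^2=\|\Psi_0s_0\|^2+\|\tilde\Psi\tilde s\|^2,$$

so the bounds $1/2$ and $2$ hold on $S$.

On the columns of the current phase, both $(I-P_S)X$ and $Z-\Psi X$ have norm at most $2\delta$ by Lemma 7. On the earlier columns, (3) gives $\|(I-P_S)X^\circ\|\le4\delta^\circ\le\delta$ and

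$$\|Z^\circ-\Psi X^\circ\|\le4\delta^\circ+2\|P_{\tilde S}X^\circ\|\le12\delta^\circ\le\delta .$$

Adding the two groups of columns gives $3\delta$ in both cases. ■

## 5. Randomized: An Algorithm with Small Overhead

Our $i$th coordinate is a random linear function of a faithful embedding for a rank of about $i/\varepsilon$. This rank is large enough that only an $\varepsilon$ fraction of the first $k$ coordinates were built for ranks below $k$. It is also small enough that each of those $k$ coordinates collects noise from only $O(k/\varepsilon)$ dimensions.

**Algorithm 3** Ordered online PCA

> **input:** $X$, $\varepsilon\in(0,1]$
> **for** $i=1,2,\dots$ **do**
> &emsp;$K_i\leftarrow$ the smallest power of two that is at least $2i/\varepsilon$
> &emsp;$g_i\leftarrow$ an independent standard Gaussian vector in $\mathbb R^{16K_i}$
> **end for**
> **for** $t=1,2,\dots$ **do**
> &emsp;Feed $x_t$ to each $\mathcal A_{K_i}$ and receive $z_t^{(i)}$
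> &emsp;**yield** $y_t$, with $y_t(i)=g_i^Tz_t^{(i)}$
> **end for**

The first $L$ coordinates require only $O(1+\log L)$ distinct algorithms $\mathcal A_K$. They do not depend on how many more coordinates are computed.

The analysis needs a bound on the smallest singular value of a Gaussian matrix whose rows have different covariances. We prove it with the random test vector of Sankar et al. (2006).

**Lemma 9** *Let $m\ge r\ge1$ and $\nu=m-r+1$. Let $A\in\mathbb R^{m\times r}$ have independent centered Gaussian rows, each with covariance $\succeq I$. Then for all $\lambda>0$,*

$$\Pr\big[\sigma_r(A)\le\lambda\nu/\sqrt m\big]\le(60\lambda)^\nu .$$

**Proof** Write $A=G+N$, with $G$ standard Gaussian and $N$ independent of $G$, and condition on $N$. For a unit vector $v$, let $\rho(v)$ be the distance from $Av$ to the subspace $A(v^\perp)$. This subspace has dimension at most $r-1$ and is independent of $Gv$. So $\rho(v)$ is at least the norm of a shifted standard Gaussian vector in $\mathbb R^\nu$. That vector has density at most $(2\pi)^{-\nu/2}$, and the unit ball has volume at most $(2\pi e/\nu)^{\nu/2}$. Therefore

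$$\Pr\big[\rho(v)\le\lambda\sqrt{3\nu}\big]\le(\sqrt{3e}\,\lambda)^\nu. \tag{4}$$

Let $a$ be a unit vector with $\|Aa\|=\sigma_r(A)$. Then $\sigma_r(A)\ge|a^Tv|\,\rho(v)$ for every unit $v$.

Take $v=g/\|g\|$ with $g$ standard Gaussian and independent of $A$. Given $A$, the event $(a^Tg)^2\ge\nu$ has probability at least $\sqrt{2/\pi}\,e^{-(\sqrt\nu+1)^2/2}\ge2e^{-3\nu}$. Independently, the part of $g$ orthogonal to $a$ has squared norm at most $2r$ with probability at least $1/2$. When both occur, $(a^Tv)^2\ge\nu/(\nu+2r)\ge\nu/(3m)$.

So whenever $\sigma_r(A)\le\lambda\nu/\sqrt m$, the event in (4) has conditional probability at least $e^{-3\nu}$. The lemma follows because $e^3\sqrt{3e}<60$. ■

**Theorem 10** *There is an absolute constant $C_0$ such that for every $X$, every $\varepsilon\in(0,1]$, every $k\ge1$ and every $\ell\ge\lfloor(1+\varepsilon)k\rfloor$, Algorithm 3 satisfies*

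$$\Pr\big[\mathrm{err}_\ell>C_0\,\varepsilon^{-3/2}\sigma_{k+1}\big]\le4^{-(\ell-k+1)} .$$

*In particular, for $\beta\in(0,1)$, with probability at least $1-\beta$ the error bound holds for all $k$ simultaneously with $\ell=\lfloor(1+\varepsilon)k\rfloor+\lceil\log_4(1/(\varepsilon\beta))\rceil$.*

**Proof** Put $h=\ell-k+1$. Then $h>\varepsilon k$, which also gives $\varepsilon\ell/2\le h\le\ell$. Put $\gamma=180\,\sigma_{k+1}$.

Let $r\le k$ be the number of singular values of $X$ above $10\gamma$, and let $X_r=U_r\Sigma_rV_r^T$ be the corresponding truncated SVD. Thus $\|X-X_r\|\le10\gamma$. If $r=0$ we are done, so assume $r\ge1$.

We use only the rows $i$ with $\varepsilon k/2\le i\le\ell$. If there are $m$ of them, then

$$\nu:=m-r+1\ \ge\ h-\varepsilon k/2\ >\ h/2 .$$

For each such row $K_i\ge k$, so the output $Z_i$ of $\mathcal A_{K_i}$ is $\gamma$-faithful by Lemma 8. The matrix $Z_i$ is not random. Split it as

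$$Z_i=M_i\Sigma_rV_r^T+N_i,\qquad M_i=Z_iV_r\Sigma_r^{-1},\qquad N_i=Z_i(I-V_rV_r^T).$$

By (1), $\|N_i\|\le21\gamma$. For $c\in\mathbb R^r$, the vector $v=V_r\Sigma_r^{-1}c$ has $\|Xv\|=\|c\|$ and $\gamma\|v\|\le\|c\|/10$. So (1) also gives $\|M_ic\|\ge\|c\|/3$.

The selected rows of $Y$ form the matrix $Y'=A\Sigma_rV_r^T+B$, where $A$ has rows $g_i^TM_i$ and $B$ has rows $g_i^TN_i$. As in the analysis of the randomized SVD (Halko et al., 2011), we reconstruct using $U_rA^+$. When $A$ has rank $r$ we get $U_rA^+Y'=X_r+U_rA^+B$, and so

$$\mathrm{err}_\ell\le10\gamma+\|B\|/\sigma_r(A). \tag{5}$$

We bound the two random quantities separately, so their dependence does not matter.

The matrix $3A$ satisfies the hypothesis of Lemma 9. Take $\lambda=1/(60\cdot64)$ and note that $\nu/\sqrt m\ge\varepsilon\sqrt\ell/4$. Then

$$\sigma_r(A)\ge\lambda\varepsilon\sqrt\ell/12,$$

except with probability $64^{-\nu}\le8^{-h}$.

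For a fixed unit vector $u\in\mathbb R^m$, the vector $B^Tu$ is centered Gaussian with covariance $\sum_iu_i^2N_i^TN_i$. This covariance has norm at most $(21\gamma)^2$. Each $N_i$ has $16K_i\le64\ell/\varepsilon$ rows, so the trace is at most $(21\gamma)^2\cdot64\ell/\varepsilon$. By Gaussian concentration,

$$\|B^Tu\|\le21\gamma\big(8\sqrt{\ell/\varepsilon}+3\sqrt\ell\big),$$

except with probability $e^{-9\ell/2}$. A union bound over a $\frac12$-net of the sphere, of size at most $5^\ell$, gives $\|B\|\le462\,\gamma\sqrt{\ell/\varepsilon}$, except with probability $5^\ell e^{-9\ell/2}\le8^{-h}$.

Substituting in (5) gives $\mathrm{err}_\ell=O(\varepsilon^{-3/2}\gamma)$, with failure probability at most $2\cdot8^{-h}\le4^{-h}$. The last claim follows from a union bound, since $\sum_{k\ge1}4^{-\varepsilon k}\le1/\varepsilon$. ■

The theorem applies to each prefix $X_{1:t}$ of the stream. Replacing $\beta$ by $\beta/n$ makes it hold at all times simultaneously.

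## 6. Randomized: A Lower Bound on the Ratio

The ratio must grow polynomially as the overhead shrinks. The reason is again that accuracy at a large rank forces most coordinates to be linear.

We use the following fact, due to Szarek (1991), in the form given by Wei (2017, Theorem 1.6). There is an absolute constant $c_1$ such that, for $1\le j\le\ell$, the $j$th smallest singular value of an $\ell\times\ell$ standard Gaussian matrix is at most $c_1j/\sqrt\ell$ with probability at least $0.9$.

**Theorem 11** *There is an absolute constant $c>0$ with the following property. Let $0\le\varepsilon<1/2$ and $d\ge2k$. Suppose that a randomized online algorithm satisfies*

$$\Pr\big[\mathrm{err}_{\lfloor(1+\varepsilon)r\rfloor}\le C\sigma_{r+1}\big]\ge2/3$$

*for every $X$ and for each $r\in\{k,2k\}$. Then $C\ge c\min\{k,1/\varepsilon\}-1$.*

**Proof** Padding with zeros, assume $d=2k$. Let $G\in\mathbb R^{2k\times k}$ be standard Gaussian, and take $X=[I_{2k},\ \sqrt k\,G]$. Then $\sigma_{k+1}=1$ and $\sigma_{2k+1}=0$. Put $\ell=\lfloor(1+\varepsilon)k\rfloor$ and $p=\lfloor2\varepsilon k\rfloor$.

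Let $T\subseteq\mathbb R^{2k}$ be the row space of the first $2k$ columns of $Y^{[\ell]}$, enlarged by a fixed rule to dimension $\ell$. The algorithm is online, so $T$ is independent of $G$. In an orthonormal basis of $T$, the map $P_TG$ is an $\ell\times k$ standard Gaussian matrix.

Complete this matrix to a square one with independent Gaussian columns. Apply the fact above with $j=p+1+\ell-k$, which is at most $\ell$ and at most $3\varepsilon k+1$. Intersect the span of the bottom $j$ right singular vectors with $\mathbb R^k$. With probability at least $0.9$, this gives a subspace $E\subseteq\mathbb R^k$ of dimension at least $p+1$ on which

$$\sqrt k\,\|P_TGu\|\le\alpha\|u\|,\qquad\alpha:=c_1(3\varepsilon k+1).$$

By Lemma 9, $\sigma_k(G)\ge c_2\sqrt k$ with probability at least $0.9$, for an absolute constant $c_2>0$. Both guarantees of the algorithm hold together with probability at least $1/3$. Fix an outcome in which all of these events occur.

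Let $V$ be the row space of $Y^{[\ell]}$, and let $V_0$ be its intersection with the row space of $X$. The guarantee for rank $2k$ places both row spaces inside that of $Y^{[2k+p]}$. Since $X$ has rank $2k$, the codimension of $V_0$ in $V$ is at most $p$.

Every vector in $V_0$ has the form $X^Tw=(w,\sqrt k\,G^Tw)$ with $w\in T$. It is therefore orthogonal to

$$z(u)=\big(-\sqrt k\,P_TGu,\ u\big)$$

for every $u\in\mathbb R^k$. Orthogonality of $z(u)$ to all of $V$ imposes at most $p$ linear conditions on $u$, so it holds for some unit vector $u\in E$. For this $u$ we have $Xz(u)=\sqrt k\,(I-P_T)Gu$, and hence

$$C\ \ge\ \mathrm{err}_\ell\ \ge\ \frac{\|Xz(u)\|}{\|z(u)\|}\ \ge\ \frac{c_2k-\alpha}{\alpha+1}\ \ge\ \frac{c_2k}{\alpha+1}-1 .$$

Since $\alpha+1=O(\varepsilon k+1)$, the claim follows. ■

Taking $\varepsilon=0$ shows that the offline profile $\ell_k=k$ admits no constant ratio, even with randomization.

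**Possible improvements:** The best randomized ratio at overhead $1+\varepsilon$ lies between $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-3/2})$. The extra factor $\varepsilon^{-1/2}$ in Theorem 10 comes from the noise that each coordinate collects. Our coordinates are drawn independently, and choosing the early ones to correct the later ones might remove this factor. It would also be useful to know whether the exact covariance matrices in Section 4 can be replaced by covariance sketches, as in Karnin and Liberty (2015), and at what cost in additive error.

## References

Aditya Bhaskara, Silvio Lattanzi, Sergei Vassilvitskii, and Morteza Zadimoghaddam. Residual based sampling for online low rank approximation. In *FOCS*, 2019.

Christos Boutsidis, Dan Garber, Zohar Karnin, and Edo Liberty. Online principal components analysis. In *SODA*, 2015.

Vladimir Braverman, Petros Drineas, Cameron Musco, Christopher Musco, Jalaj Upadhyay, David P. Woodruff, and Samson Zhou. Near optimal linear algebra in the online and sliding window models. In *FOCS*, 2020. arXiv:1805.03765.

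Marek Chrobak, Claire Kenyon, John Noga, and Neal E. Young. Oblivious medians via online bidding. In *LATIN*, 2006. arXiv:cs/0504103.

Kenneth L. Clarkson and David P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

Michael B. Cohen, Cameron Musco, and Jakub Pachocki. Online row sampling. In *APPROX-RANDOM*, 2016.

Nathan Halko, Per-Gunnar Martinsson, and Joel A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2), 2011.

Zohar Karnin and Edo Liberty. Online PCA with spectral bounds. In *COLT*, JMLR Workshop and Conference Proceedings 40, 2015.

Aditya Kusupati et al. Matryoshka representation learning. In *NeurIPS*, 2022.

Oren Rippel, Michael Gelbart, and Ryan Adams. Learning ordered representations with nested dropout. In *ICML*, 2014.

Arvind Sankar, Daniel A. Spielman, and Shang-Hua Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2), 2006.

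Tamás Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

Stanisław J. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 7(2), 1991.

Arghamitra Talukder, Philippe Chlenski, and Itsik Pe'er. Objective-specific privileged bases via full-prefix Matryoshka learning. arXiv:2605.09160, 2026.

Alle-Jan van der Veen. A Schur method for low-rank matrix approximation. *SIAM Journal on Matrix Analysis and Applications*, 17(1), 1996.

Feng Wei. Upper bound for intermediate singular values of random matrices. *Journal of Mathematical Analysis and Applications*, 445(2), 2017. arXiv:1606.03931.

David P. Woodruff and Samson Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.
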